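# Pairwise Entropy Approximations Are Accurate to Logarithmic Factors for Attractive Binary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational methods for undirected graphical models replace the true entropy $S$ by a combination of singleton and pairwise terms. We bound what is lost when the model is attractive. For every attractive binary pairwise model on $n$ variables, the optimal tree-reweighted (TRW) entropy of the true marginals lies between $S$ and $8S\log(e+n/S)$, whatever the topology and potentials. The logarithm is necessary. For these models, dividing suitable TRW counting numbers by $8\log n$ turns the upper bound on the log-partition function into a lower bound, up to an additive 1. For every log-supermodular distribution on $\{0,1\}^n$, a class that allows factors of any order and hidden variables, we prove that the best tree entropy is $O((S+1)\log^{5/2}n)$. Pairwise marginals therefore determine $S+1$ to within a polylogarithmic factor on this whole class. With frustrated cycles, the best tree entropy can be too large by a factor of order $\sqrt n$.

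## 1 INTRODUCTION

Exact inference in undirected graphical models is intractable, and many approximate methods rest on one simplification: the joint entropy is estimated from the marginals of single variables and pairs. The Bethe approximation, which underlies belief propagation (Yedidia et al., 2005), is of this kind. So is the *tree-reweighted* approximation (TRW, Wainwright et al., 2005). Both belong to a family indexed by *counting numbers*.

Weller (2015) showed that on attractive binary pairwise models the members of this family can be optimized efficiently, and asked which counting numbers give accurate inference. Behind this lies a more basic question. Can pairwise terms capture the entropy of an attractive model at all?

For general distributions they cannot. The nonempty parities of $k$ fair bits are pairwise independent, so their pairwise marginals do not distinguish $k$ bits of entropy from $2^k-1$ bits. We show that attractive models cannot hide their dependence in this way. Whenever their entropy is small, a single spanning tree accounts for it.

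Write $S$ for the true entropy and $S_T$ for the TRW entropy of the true marginals with the best counting numbers. In §3 we prove that every attractive binary pairwise model satisfies

$$S\le S_T\le 8S\log(e+n/S).$$

In §4 we treat all log-supermodular distributions on $\{0,1\}^n$. These have exponentially many parameters and need not factorize. With trees drawn from the complete graph and $n\ge3$, we prove

$$S\le S_T\le 62(S+1)\log^{5/2}n.$$

In §5 we derive bounds on partition functions and an entropy estimator that uses $O(n\log n)$ samples. In §6 we show that a logarithmic loss is unavoidable, and that the results fail for frustrated models and for the Bethe entropy.

### 1.1 RELATED WORK

**Context.** Chow and Liu (1968) identified the best tree approximation to a distribution, and its entropy is $S_T$. That $S_T\ge S$ is classical. Our concern is the reverse inequality. For attractive binary pairwise models, the Bethe partition function is a lower bound (Ruozzi, 2012), and TRW is exact at zero temperature (Kolmogorov and Wainwright, 2005). Cosson and Shah (2021) obtained approximation ratios for a TRW-based estimate of $\log Z$, which deteriorate as the graph becomes denser.

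The closest result in spirit concerns negative dependence. Anari et al. (2018) showed that the sum of singleton entropies is within a factor 2 of $S$ when a distribution and its complement both have log-concave generating polynomials. Singletons cannot suffice for attractive models, as $n$ copies of one bit show.

Approximating $Z$ for attractive pairwise models is equivalent to approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007). Djolonga and Krause (2014) gave tractable bounds for log-supermodular models, and Liu and Yin (2026) recently gave a relative approximation in time $\exp(\tilde O(n^{1/3}))$. Liu and Yin combine the Lovász extension with the Gibbs variational principle, as we do. These works do not relate the entropy to pairwise marginals.

**Contributions.** To our knowledge, Theorems 4 and 6 are the first polylogarithmic guarantees for a pairwise entropy approximation that hold for all topologies and all attractive potentials. The main new tool is Theorem 5: among any $k\ge2$ variables of a log-supermodular distribution, some two disagree with probability $O((S+1)\sqrt{\log k}/k)$.

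The proof of Theorem 5 adapts Gaussian comparison (Slepian, 1962), in its form for supermodular functions (Müller and Scarsini, 2000), using an interpolation for non-Gaussian variables like that of Nourdin et al. (2014). The construction in §3.2 is a randomized form of the moats used in spanning tree duality (Goemans and Williamson, 1995).

## 2 PRELIMINARIES

We largely follow the notation of Weller (2015). A model on $x\in\{0,1\}^n$ has energy $E$ and distribution $p(x)=e^{-E(x)}/Z$. Put

$$F(x)=-\log p(x)=E(x)+\log Z,$$

so that $F\ge0$ and $S=\mathbb E_pF$. Logarithms are natural, and $h$ is the binary entropy function.

A *pairwise* model on a graph $(\mathcal V,\mathcal E)$ has

$$E(x)=-\sum_{i\in\mathcal V}\theta_ix_i-\sum_{(i,j)\in\mathcal E}W_{ij}x_ix_j.$$

We assume the graph is connected, adding edges of weight zero if necessary. The model is *attractive* if all $W_{ij}\ge0$. A cycle is *frustrated* if it has an odd number of negative weights, and a model with no such cycle is *balanced*. A balanced model becomes attractive after some variables are replaced by their complements, which changes no entropy.

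### 2.1 COUNTING NUMBERS AND TREE ENTROPIES

The *local polytope* $\mathbb L$ consists of pseudomarginals $\mu$: singleton probabilities $q_i$ of $X_i=1$, together with edge distributions $\mu_{ij}$ consistent with them. Let $S_i$ and $I_{ij}$ be the corresponding entropies and mutual informations. Counting numbers $c_i,\rho_{ij}$ define

$$S_A(\mu)=\sum_ic_iS_i-\sum_{(i,j)\in\mathcal E}\rho_{ij}I_{ij},\qquad \log Z_A=\max_{\mu\in\mathbb L}\,[S_A(\mu)-\mathbb E_\mu E].\tag{1}$$

TRW takes $c_i=1$ and $\rho$ in the spanning tree polytope. We write $S_\rho$ for this entropy and $S_T=\min_\rho S_\rho$. The minimum is attained at a tree.

For a rooted tree, $S_\rho$ is the entropy of the root plus the conditional entropy of each other variable given its parent. Consequently $S_\rho$ is concave on $\mathbb L$, and is at least $S$ at the true marginals (Wainwright et al., 2005).

### 2.2 SUBMODULARITY

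A function $G$ is *submodular* if $G(x\wedge y)+G(x\vee y)\le G(x)+G(y)$, where $\wedge,\vee$ are the coordinatewise minimum and maximum. Minimizing over some of the variables preserves this property.

A distribution is *log-supermodular* if $F$ is submodular, with the value $+\infty$ allowed. This is the lattice condition of Fortuin et al. (1971). It holds for attractive pairwise models and survives summing out variables (Ahlswede and Daykin, 1978).

For a real vector $y$, let $y^t$ be the binary vector with entries $\mathbf 1\{y_i>t\}$. The *Lovász extension* of a finite submodular $G$ on $\{0,1\}^k$ is the function $g$ on $\mathbb R^k$ determined by

$$g(y)=\int_0^rG(y^t)\,dt-rG(0)\quad\text{for }y\in[0,r]^k,\qquad g(y+c\mathbf 1)=g(y)+c\,g(\mathbf 1).\tag{2}$$

It is convex, positively homogeneous, submodular and piecewise linear. Each of its partial derivatives is an increment of $G$ in one coordinate (Lovász, 1983; Bach, 2013).

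We also use Gibbs' inequality. For any random binary vector $Y$,

$$\sum_xe^{-G(x)}\le1\quad\Longrightarrow\quad S(Y)\le\mathbb E\,G(Y).\tag{3}$$

### 2.3 DISAGREEMENT DISTANCES

Give each edge the length $d_{ij}=\mu_{ij}(0,1)+\mu_{ij}(1,0)$. Form the *augmented graph* by adding two constant variables, equal to 0 and 1, and joining them to every $i$ by edges of lengths $q_i$ and $1-q_i$. A *rooted forest* assigns to each original variable an adjacent parent, possibly a constant, without creating a cycle. Let $\ell(\mu)$ be the least total length of a rooted forest.

The conditional entropy of a variable given a parent at distance $d$ is at most $h(d)$. By the variational principle for one bit,

$$h(d)\le\lambda d+\log(1+e^{-\lambda}).\tag{4}$$

Extending the edges between original variables to a spanning tree only subtracts further mutual informations. This proves the following.

**Lemma 1.** *For all $\mu\in\mathbb L$ and $\lambda\ge0$, $\;S_T(\mu)\le\lambda\,\ell(\mu)+n\log(1+e^{-\lambda})$.*

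Similarly, take $\lambda=\log n$ in (4), allow $\log2$ for the root, and average over trees. For every $\rho$ in the spanning tree polytope, this gives

$$S_\rho(\mu)\le2+\log n\sum_{(i,j)}\rho_{ij}d_{ij}.\tag{5}$$

It remains to show that low entropy forces a short tree. In both §3 and §4, we use large distances to construct random configurations with high entropy and low energy, and then apply (3).

## 3 ATTRACTIVE PAIRWISE MODELS

Fix an attractive pairwise model and any $\mu\in\mathbb L$. Put $K=\mathbb E_\mu E+\log Z$, which equals $S$ at the true marginals.

### 3.1 ENERGY OF THRESHOLDED PERTURBATIONS

Up to a constant, $E$ is the cut function of a network on the augmented graph (Greig et al., 1989). Using the residual capacities of a maximum flow, we may write

$$F(x)=F_0+\s_{(i,j)}w_{ij}\,x_i(1-x_j),\qquad w_{ij}\ge0,\quad F_0=\min F\ge0,$$

where $\s_{(i,j)}$ denotes the sum over ordered pairs of adjacent nodes. This is an identity of multilinear polynomials, so it can be evaluated at pseudomarginals:

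$$K=F_0+\tfrac12\sum_{(i,j)}w_{ij}(d_{ij}+q_i-q_j).$$

Each bracket equals $2\mu_{ij}(1,0)$ and is nonnegative.

Call a vector $z$ *admissible* if it vanishes at the two constants and $|z_i-z_j|\le d_{ij}$ on every edge of the augmented graph. Then $y=q+z$ lies in $[0,1]^n$, and

$$\int_0^1F(y^t)\,dt=F_0+\sum_{(i,j)}w_{ij}(y_i-y_j)_+\le F_0+\sum_{(i,j)}w_{ij}(d_{ij}+q_i-q_j)\le2K.$$

Applying (3) at each threshold gives the next result.

**Lemma 2.** *If $z$ is a random admissible vector and $y=q+z$, then $\int_0^1S(y^t)\,dt\le2K$.*

### 3.2 ENTROPY OF THRESHOLDED PERTURBATIONS

For $r>0$, retain the edges of the augmented graph that are shorter than $r$. A component containing neither constant is an *$r$-cluster*. Let $N(r)$ be the number of $r$-clusters, which is zero for $r>1/2$.

Merge the two constants and run Kruskal's algorithm. A shortest rooted forest then has exactly $N(r)$ edges of length at least $r$. Hence

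$$\ell(\mu)=\int_0^1N(r)\,dr.$$

Fix $u\in[0,1]$ and a finite number of scales $r_a=4^{-a-u}$, $a=0,\dots,A$. For each $a$ and each $r_a$-cluster $C$, draw an independent fair sign $s_{a,C}$, and set

$$z_i=\frac38\sum_{a}\ \sum_{C\ni i}r_a\,s_{a,C}.$$

The ends of an edge of length $d$ receive the same contribution at every scale $r_a>d$. Their values therefore differ by at most $\frac34\sum_{r_a\le d}r_a\le d$. Thus $z$ is admissible, as is each truncation of the sum to its first few scales.

Order the signs from coarse scales to fine. Since $y^t$ is a function of the signs,

$$S(y^t)=\sum_{a,C}I\big(y^t;\,s_{a,C}\mid\text{earlier signs}\big).$$

Consider one term and choose $i\in C$. Let $b$ be $q_i$ plus the contributions to $z_i$ from scales coarser than $r_a$, so that $b$ is determined by the earlier signs. Finer scales contribute at most $r_a/8$ in absolute value.

If $|t-b|<r_a/4$, then $y_i>t$ exactly when $s_{a,C}=1$, so $y^t$ reveals this sign. The interval of such $t$ lies in $[0,1]$, because $b\pm3r_a/8\in[0,1]$ by admissibility of the truncated sums. The integral of this term over $t$ is therefore at least $(r_a/2)\log2$.

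Apply Lemma 2 and let $A\to\infty$ to obtain

$$2K\ge\frac{\log2}{2}\sum_{a\ge0}r_aN(r_a).$$

The average of this sum over $u\in[0,1]$ is $\ell(\mu)/\log4$. We have proved the following.

**Theorem 3.** *For every attractive binary pairwise model and every $\mu\in\mathbb L$,*

$$\ell(\mu)\le8\,(\mathbb E_\mu E+\log Z).$$

At the true marginals, use Lemma 1 with $\lambda=\log(1+n/(8S))$. Its last term is then at most $8S$, so $S_T\le8S\log(e+en/(8S))$. This gives our first entropy bound.

**Theorem 4.** *For every attractive or balanced binary pairwise model, the true marginals satisfy*

$$S\le S_T\le8S\log(e+n/S).$$

The tree here uses only edges of the model, and the ratio $S_T/S$ is bounded in terms of the entropy per variable alone.

## 4 GENERAL LOG-SUPERMODULAR MODELS

Now let $p$ be any log-supermodular distribution, and work on the complete graph. Let $\nu$ be any distribution on $\{0,1\}^n$ with $K=\mathbb E_\nu F<\infty$, and compute $q_i$ and $d_{ij}$ under $\nu$. The main case is $\nu=p$, where $K=S$.

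The argument of §3.1 is no longer available, since pairwise marginals do not determine the expected energy. We use second derivatives instead. The smoothed Lovász extension has a graph Laplacian as its Hessian, even when the energy has interactions of every order. This lets us compare a random combination of samples from $\nu$ with independent noise.

Suppose that a set $U$ of $k\ge2$ variables has all pairwise distances at least $\epsilon>0$. We shall bound $\epsilon k$. Until the end of §4.3, assume also that

$$\epsilon/2\le q_i\le1-\epsilon/2\qquad\text{for all }i\in U.\tag{6}$$

### 4.1 SECOND DERIVATIVES OF THE SMOOTHED ENERGY

Put $L=\log k$. For $z\in\{0,1\}^U$, define

$$G(z)=1+\min_x\big[F(x)+L\|x_U-z\|_1\big].$$

The bracket is jointly submodular in $(x,z)$, so $G$ is submodular. It is finite, changes by at most $L$ when one coordinate changes, and satisfies $G(x_U)\le F(x)+1$. Moreover,

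$$\sum_ze^{-G(z)}\le e^{-1}(1+1/k)^k\le1,$$

so (3) applies to $G$.

Let $g$ be the Lovász extension of $G$. For $\tau>0$, let $g_\tau(y)=\mathbb E\,g(y+\tau\xi)$, where $\xi$ is a standard Gaussian vector. The Hessian $H$ of $g_\tau$ has three properties:

1. Its off-diagonal entries are nonpositive, by submodularity.
2. Its rows sum to zero, by the second identity in (2).
3. Its diagonal entries satisfy $H_{ii}=\tau^{-1}\mathbb E[\xi_i\,\partial_ig(y+\tau\xi)]\le L/\tau$.

Consequently, for every vector $v$,

$$v^{\mathsf T}Hv=\sum_{i<j}|H_{ij}|(v_i-v_j)^2,\qquad \operatorname{tr}H=2\sum_{i<j}|H_{ij}|\le\frac{kL}{\tau}.\tag{7}$$

### 4.2 FROM SAMPLES TO INDEPENDENT NOISE

Set $r=\lceil24L/\epsilon\rceil$ and $\sigma^2=\epsilon r/8$. Then

$$e^{-\epsilon r/4}\le k^{-6},\qquad 1\le\sigma^2\le3.2L,\qquad 2\sigma\le r.\tag{8}$$

Let $X^1,\dots,X^r$ be samples from $\nu$, restricted to $U$. Let $\gamma_1,\dots,\gamma_r$ be exponential variables of mean 1. All of these and $\xi$ are independent. We use nonnegative coefficients because the complement of a sample may have large energy. For $s\in[0,1]$, put

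$$y(s)=\sum_{a=1}^r\big(1+\sqrt s\,(\gamma_a-1)\big)X^a,\qquad \phi(s)=\mathbb E\,g\big(y(s)+\sigma\sqrt{1-s}\,\xi\big).$$

Convexity and homogeneity of $g$ give

$$\phi(1)\le\sum_a\mathbb E[\gamma_a\,g(X^a)]\le r\,(K+1-G(0)).\tag{9}$$

The function $\phi$ is continuous on $[0,1]$. For $0<s<1$, let $H$ be the Hessian of $g_\tau$ at $y(s)$, with $\tau=\sigma\sqrt{1-s}$. The first two derivatives of $g_\tau$ are bounded, so we may differentiate under the expectation. Use the heat equation for $g_\tau$, and the integration by parts formula $\mathbb E[(\gamma-1)f(\gamma)]=\mathbb E[\gamma f'(\gamma)]$. Together with (7), these give

$$\phi'(s)=\tfrac12\,\mathbb E\Big[\sum_a\gamma_a(X^a)^{\mathsf T}HX^a-\sigma^2\operatorname{tr}H\Big]=\tfrac12\,\mathbb E\sum_{i<j}|H_{ij}|\,(D_{ij}-2\sigma^2),\tag{10}$$

where $D_{ij}=\sum_a\gamma_a|X_i^a-X_j^a|$.

The weights $|H_{ij}|$ depend on the samples, so we control all pairs at once. We have

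$$\mathbb E\,e^{-D_{ij}}=(1-d_{ij}/2)^r\le e^{-\epsilon r/2}.$$

By Markov's inequality and (8), the probability that some $D_{ij}$ is below $2\sigma^2=\epsilon r/4$ is at most $k^{-4}$. Outside this event, the sum in (10) is nonnegative. On it, the sum is at least $-\sigma^2kL/\tau$, by (7). Hence

$$\phi'(s)\ge-\frac{\sigma Lk^{-3}}{2\sqrt{1-s}}.$$

Integrating and using (9),

$$\phi(0)+rG(0)\le r(K+1)+\sigma Lk^{-3}.\tag{11}$$

### 4.3 ENTROPY OF THE NOISE

Put $u=\sum_aX^a$ and $v=u+\sigma\xi$, so that $\phi(0)=\mathbb E\,g(v)$.

We first show that $v$ rarely leaves $[0,r]^U$. By (6) and (8),

$$\mathbb E(-v_i)_+\le\mathbb E\,e^{-v_i}\le\exp\Big(\frac{\epsilon r}{16}-(1-e^{-1})\frac{\epsilon r}{2}\Big)\le e^{-\epsilon r/4}\le k^{-6}.$$

The same bound holds for $\mathbb E(v_i-r)_+$. Clip $v$ to $[0,r]^U$. This preserves $v^t$ for $0\le t<r$, and changes $g(v)$ by at most $L$ times the $\ell_1$ distance moved. Thus (2) gives

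$$\phi(0)+rG(0)\ge\int_0^r\mathbb E\,G(v^t)\,dt-2Lk^{-5}.$$

Given $u$, the coordinates of $v^t$ are independent. Writing $\Phi$ for the standard normal distribution function, (3) yields

$$\mathbb E[G(v^t)\mid u]\ge\sum_{i\in U}h\Big(\Phi\Big(\frac{u_i-t}{\sigma}\Big)\Big).$$

Since $u_i\in[0,r]$ and $r\ge2\sigma$, the set of $t\in[0,r]$ within $\sigma$ of $u_i$ has length at least $\sigma$. On this set, the $i$th term is at least $h(\Phi(1))>0.4$. Combining with (11),

$$0.4\,\sigma k\le r(K+1)+\sigma Lk^{-3}+2Lk^{-5}.$$

For $k\ge2$ and $\sigma\ge1$, the last two terms total at most $0.1\,\sigma k$. Substituting $r=8\sigma^2/\epsilon$ and using (8),

$$\epsilon k\le\frac{8\sigma}{0.3}(K+1)\le48(K+1)\sqrt{\log k}.$$

Finally, we remove assumption (6). Two variables with $q_i<\epsilon/2$ would be closer than $\epsilon$, as would two with $q_i>1-\epsilon/2$. We therefore need to discard at most two variables, which changes $\epsilon k$ by at most 2. If fewer than two variables remain, then $\epsilon k\le3$. This completes the proof of the following result.

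**Theorem 5.** *Let $p$ be log-supermodular on $\{0,1\}^n$, let $\nu$ be any distribution on $\{0,1\}^n$, and let $K=\mathbb E_\nu[-\log p]$. Among any $k\ge2$ variables, there are two with*

$$\nu(X_i\ne X_j)\le\frac{60(K+1)\sqrt{\log k}}{k}.$$

### 4.4 FROM CLOSE PAIRS TO TREES

Order the variables by repeatedly choosing one that is farthest from those already chosen (Gonzalez, 1985). Let $\delta_j$ be the distance from the $j$th variable to its nearest predecessor, and join these two variables.

The sequence $\delta_j$ is nonincreasing, so the first $j$ variables have pairwise distances at least $\delta_j$. By Theorem 5, the resulting spanning tree has length

$$\sum_{j=2}^n\delta_j\le60(K+1)\sqrt{\log n}\,\sum_{j=2}^n\frac1j\le60(K+1)\log^{3/2}n.\tag{12}$$

Taking $\nu=p$ and applying (5) gives our main result.

**Theorem 6.** *For every log-supermodular distribution on $\{0,1\}^n$ with $n\ge3$, the best tree entropy on the complete graph satisfies*

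$$S\le S_T\le62(S+1)\log^{5/2}n.$$

If the distribution arises by summing out hidden variables, then $S$, $n$ and the tree all refer to the observed variables only.

Because (12) holds for every $\nu$, it also has a pointwise form. Apply the minimax theorem to the finite game in which one player chooses a spanning tree and the other a configuration in the support of $p$. The payoff is the number of tree edges whose ends disagree, minus $60(F(x)+1)\log^{3/2}n$. By (12), its value is at most zero.

**Theorem 7.** *For every log-supermodular $p$ on $\{0,1\}^n$ with $n\ge3$, there is a $\rho$ in the spanning tree polytope of the complete graph such that, for all $x$,*

$$\sum_{i<j}\rho_{ij}|x_i-x_j|\le60\,(1-\log p(x))\log^{3/2}n.$$

Consider the attractive pairwise model $\tilde p(x)\propto\exp(-\log n\sum\rho_{ij}|x_i-x_j|)$. Its partition function is convex in $\rho$, and equals $2(1+1/n)^{n-1}\le2e$ at each tree. Hence

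$$-\log\tilde p(x)\le62\,(1-\log p(x))\log^{5/2}n\qquad\text{for all }x.$$

Thus a single pairwise model describes every configuration almost as briefly as $p$ does, up to this factor.

## 5 PARTITION FUNCTIONS AND ESTIMATION

### 5.1 BOUNDS ON $Z_A$

Write $Z_A^{\beta,\rho}$ for the approximation (1) with counting numbers $c_i=1/\beta$ and $\rho_{ij}/\beta$, where $\rho$ lies in the spanning tree polytope. Its free energy is convex. For $\beta=1$ it is the TRW upper bound on $Z$.

For an attractive pairwise model, Theorem 3 and Lemma 1 with $\lambda=\beta/8$ give

$$\beta^{-1}S_T(\mu)-\mathbb E_\mu E\le\log Z+\frac n\beta\log(1+e^{-\beta/8})\qquad\text{for all }\mu\in\mathbb L.$$

Since $S_\rho(\mu)$ is linear in $\rho$ and concave in $\mu$, we may exchange the minimum over $\rho$ with the maximum over $\mu$. This proves part (i) below. For part (ii), take $\rho$ from Theorem 7, average that inequality over any distribution, and apply (5).

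**Theorem 8.** *(i) For every attractive or balanced binary pairwise model and every $\beta>0$, there is a $\rho$ with*

$$\log Z_A^{\beta,\rho}-\frac n\beta\log(1+e^{-\beta/8})\ \le\ \log Z\ \le\ \log Z_A^{1,\rho}.$$

*For $n\ge2$ and $\beta=8\log n$, the correction term is at most 1.*

*(ii) For every log-supermodular model on $n\ge3$ binary variables, use the complete graph and maximize (1) over joint distributions instead of $\mathbb L$. With $\beta=62\log^{5/2}n$, there is a $\rho$ with*

$$\log Z_A^{\beta,\rho}-1\le\log Z\le\log Z_A^{1,\rho}.$$

Part (i) accounts for both the entropy approximation and the local polytope. The required $\rho$ consists of the optimal TRW weights for the energy $\beta E$. Writing $Z_T$ for the optimized TRW bound, we can restate the result as

$$\log Z(\beta E)\le\log Z_T(\beta E)\le\beta\log Z(E)+n\log(1+e^{-\beta/8}).$$

In this sense, the error of TRW amounts to at most a logarithmic change of temperature. This is a comparison across temperatures, and does not assert a small error at a fixed one.

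### 5.2 ESTIMATING THE ENTROPY FROM SAMPLES

Draw $N=\lceil4n\log n\rceil$ independent samples, and let $\hat d_{ij}$ be the empirical disagreement rates. Markov's inequality applied to $e^{\pm N\hat d_{ij}}$ shows that each of the bounds

$$d_{ij}/2-1/n\le\hat d_{ij}\le2d_{ij}+1/n$$

fails with probability at most $e^{-N/n}\le n^{-4}$.

Let $D$ and $\hat D$ be the minimum spanning tree lengths for $d$ and $\hat d$. When all the bounds hold, $D/2-1\le\hat D\le2D+1$. Combining this with (5) and (12) gives the following.

**Corollary 9.** *For a log-supermodular distribution on $\{0,1\}^n$ with $n\ge3$, the estimate $\hat S=2+2(\hat D+1)\log n$ satisfies $S\le\hat S=O((S+1)\log^{5/2}n)$ with probability at least $1-n^{-2}$.*

No polynomial number of samples gives this guarantee for unrestricted distributions. The uniform distribution on a random set of about $2^{\sqrt n}$ configurations looks like the uniform distribution on the cube until samples begin to repeat. See Batu et al. (2005) for general lower bounds.

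## 6 UNDERSTANDING THE LIMITS OF PAIRWISE APPROXIMATIONS

The examples below use hard constraints. Entropies are continuous in the distribution, so the conclusions persist for sufficiently large finite weights.

### 6.1 NECESSITY OF THE LOGARITHM

Take variables $A,X_1,\dots,X_k,B$ with the attractive constraints $A\le X_i\le B$, and with energy $wB(1-A)$. Fix $1\le s\le k/2$ and put $\delta=s/k$. Choose $w\ge0$ so that $e^{-w}=2^{1-k}\delta/(1-\delta)$.

With probability $\delta$, we then have $A=0$ and $B=1$, and the $X_i$ are independent fair bits. Otherwise all variables equal one fair bit. Hence

$$s\log2\le S\le s\log2+\log3\le2s.$$

The conditional entropy of $X_i$ given another $X_j$ is $h(\delta/2)$. Given $A$ or $B$, it is

$$\frac{1+\delta}2\,h\Big(\frac\delta{1+\delta}\Big)\ge\frac12h(\delta/2).$$

Every tree therefore has entropy at least $\frac k2h(\delta/2)\ge\frac s4\log(2k/s)$. So Theorem 4 is tight up to a constant throughout this range of $s$.

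Evaluating (1) at the true marginals gives $\log Z_A^{\beta,\rho}\ge\log Z-S+S_T/\beta$. For $s=\sqrt k$ and $\beta\le(\log k)/24$, the right side is at least $\log Z+\sqrt k$. Thus $\beta$ of order $\log n$ is also needed to make the correction in Theorem 8(i) bounded.

Other counting numbers cannot remove the logarithm on the log-supermodular class. Sum out $A$ and $B$, leaving a distribution of entropy at most $2s$. Compare it with $k$ noisy copies of a hidden fair bit, each flipped independently with probability $\eta\le1/2$, where $2\eta(1-\eta)=\delta/2$.

Both distributions are marginals of attractive models. Both have $q_i=1/2$ and $d_{ij}=\delta/2$, which determines all their pairwise marginals. The second has entropy at least $kh(\eta)\ge kh(\delta/4)$.

**Proposition 10.** *For $1\le s\le k/2$, there are two log-supermodular distributions on $\{0,1\}^k$ with identical pairwise marginals, one of entropy at most $2s$ and the other of entropy at least $\frac s4\log(4k/s)$.*

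### 6.2 EFFECT OF FRUSTRATED CYCLES

Take variables $Y_1,\dots,Y_k$ and $X_{ab}$ for $a<b$, with energy

$$M\sum_{a<b}\big[Y_aY_b-2X_{ab}(Y_a+Y_b)+3X_{ab}\big].$$

Each bracket is a frustrated triangle. It vanishes when $X_{ab}=Y_aY_b$ and is positive otherwise. As $M\to\infty$, the $Y_a$ become independent fair bits that determine the other variables, so $S=k\log2$.

Any variable other than $X_{ab}$ is a function that omits at least one of $Y_a,Y_b$. Conditioning on it leaves $X_{ab}$ with entropy at least $\frac12\log2$. Hence $S_T/S\ge(k-1)/4$, which is of order $\sqrt n$.

The limiting variables are increasing functions of independent bits, so they are positively associated. Positive association is therefore not enough for Theorem 6.

### 6.3 THE BETHE ENTROPY

The Bethe approximation sets all counting numbers to 1. Consider $n/3$ disjoint triangles, in each of which the three variables equal one fair bit. At the true marginals, $S=S_T=\frac n3\log2$, while the Bethe entropy is zero. Bethe is often the more accurate approximation in experiments (Meshi et al., 2009; Weller, 2015), but it has no multiplicative guarantee of the kind proved here.

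## 7 CONCLUSION

For attractive binary pairwise models, the best TRW entropy is within a factor $O(\log(e+n/S))$ of the truth, and this is tight. For all log-supermodular binary distributions, a spanning tree still determines $S+1$ to within a polylogarithmic factor. The results matter most for strongly coupled models, whose entropy is far below $n$. When $S$ is proportional to $n$, a constant factor is automatic.

We have not determined the optimal exponent in Theorem 6, which lies between $1$ and $5/2$. The exponent 1 would follow if every log-supermodular distribution had a spanning tree of total disagreement $O(S+1)$. It would also be useful to extend Theorem 8(i) to higher-order factors under local consistency alone.
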